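# Propensity Score Estimation under Length-biased Sampling and Dependent Censoring: A Rate-optimal Adjustment without Nuisance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prevalent cohorts over-represent long survivors, so a propensity score fitted to such data has to be adjusted. The available adjustments assume that censoring is independent of the lifetime given the recorded variables, and they estimate a survival or a censoring distribution. We show that neither is needed when incidence is stationary. An explicit nonnegative weight removes the bias even when censoring depends arbitrarily on the treatment, the covariates and the lifetime itself. The resulting weighted logistic regression is consistent. It gives asymptotically valid Wald inference whenever the lifetime density is bounded near zero, with no condition on the law of the positive censoring time. We also determine the minimax rate of estimation. If the lower tails of the lifetime and of the censoring time are bounded by multiples of $t^a$ and $t^b$, the root-$n$ rate is attainable if and only if $a>1$ and $ab>1$. Our estimator attains the minimax rate for every $(a,b)$, and a data-driven version does so up to an iterated logarithm.

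## 1. Introduction

The duration of a disease is often studied by recruiting subjects who already have it and following them until death or loss to follow-up. These *prevalent* cases do not represent the target population, because a long lifetime is more likely to cover the date of recruitment. When onsets follow a stationary Poisson process, the chance of recruitment is proportional to the lifetime, and the sample is called *length-biased*.

If treatment is not randomized, confounding is a second source of bias. It is commonly handled through the propensity score, the probability of treatment given the covariates (Rosenbaum & Rubin, 1983). Prevalent sampling also distorts the distribution of treatment and covariates (Bergeron et al., 2008; Chan & Wang, 2012), so ordinary logistic regression does not recover the population score.

Cheng & Wang (2012) correct the regression by means of a hazard model. Ertefaie, Asgharian & Stephens (2014), referred to below as EAS, avoid that model under stationarity. Following Shen et al. (2009), they weight the uncensored subjects using a Kaplan–Meier estimate of the censoring distribution. Their main theorem gives consistency and root-$n$ normality. It assumes that censoring is independent of the lifetime, the treatment and the covariates, together with several support and integrability conditions.

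More recently, Morenz et al. (2024) and Wang et al. (2024) have developed debiased and doubly robust methods for general left truncation. These methods do not need stationarity, and they let censoring depend on the recorded covariates and the entry time. They do require conditionally independent censoring, and either a correct working model or nuisance estimators that converge fast enough.

The purpose of this paper is to remove the independence and modeling requirements in the stationary case. Theorem 1 gives consistency and asymptotic normality when censoring may depend on the lifetime and on any baseline variables, recorded or not. No nuisance function is estimated, and no smoothness in the covariates is assumed. Theorem 2 gives the minimax rate. Its lower bound holds even under conditionally independent censoring, so allowing dependence on the lifetime costs nothing in rate. Theorem 3 shows how to choose the weight from the data.

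Several ingredients have a history. Weighting uncensored length-biased data by the inverse lifetime goes back to Cox (1969). In the multiplicative censoring model of Vardi (1989), an expectation under the lifetime law can be recovered by adding a derivative term to the test function; see Brunel et al. (2016). Our weight is a two-variable relative of that device. Studentized inference with trimmed inverse weights was studied in other settings by Khan & Tamer (2010) and Ma & Wang (2020). Our lower bound uses the idea of Robins & Ritov (1997) of hiding a latent variable in a continuous covariate. Selection by an empirical confidence bound follows Maurer & Pontil (2009) and Thomas et al. (2015).

## 2. Length-biased sampling

We use the standard framework for a prevalent cohort with follow-up, and keep the notation of EAS where possible.

### 2.1. Notations

Let $T^{pop}>0$ be the time from onset to failure in the target population, with distribution function $F$ and finite mean $\mu$. Let $D^{pop}$ be the binary treatment and $X^{pop}\in\mathbb R^p$ the covariate vector. The same symbols without a superscript refer to a recruited subject, and $Z=(D,X)$.

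Write $T=A+R$, where $A$ runs from onset to recruitment and $R$ from recruitment to failure. The censoring time $C\in(0,\infty]$ is measured from recruitment. We observe $n$ independent copies of $(Y,V,\delta,Z)$, where
$$V=R\wedge C,\qquad Y=A+V,\qquad \delta=1(R\le C).$$
Here $\wedge$ and $\vee$ denote minimum and maximum. We write $\mathbb P_n$ for the sample average and assume the following throughout.

- **A1.** The law of $(T^{pop},D^{pop},X^{pop})$ does not depend on the date of onset.
- **A2.** Onsets occur at a constant rate.
- **A3′.** $C$ is independent of $A$ given $(T,Z)$.

Assumptions A1 and A2 enter only through two standard consequences (Asgharian et al., 2006; Bergeron et al., 2008). The law of $(T,Z)$ has density $t/\mu$ with respect to the population law, and $A$ is uniform on $(0,T)$ given $(T,Z)$. Adding A3′ gives
$$A\mid (T,C,Z)\sim \mathrm{Uniform}(0,T).\tag{1}$$

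In place of A3′, EAS impose both of the following.

- **A3.** $C$ is independent of $(A,R)$ given $Z$.
- **A4.** $C$ is independent of $Z$.

Assumption A3 alone implies A3′, while A3′ leaves the joint law of $(T,C,Z)$ unrestricted. For example, (1) holds if A1 and A3 are true after adjoining to $Z$ an unrecorded baseline frailty that drives both death and dropout. What A3′ excludes is an effect of the time since onset on censoring once $(T,Z)$ is fixed.

Define a probability law $Q$ for $(T,C,Z)$ by
$$E_Q\,g(T,C,Z)=\mu\,E\{g(T,C,Z)/T\}.$$
Under $Q$, the pair $(T,Z)$ has the population law. By (1), $Q$ determines the law $P_Q$ of an observation. Expectations without a subscript refer to recruited subjects.

## 3. Propensity score estimation under length-biased sampling and dependent censoring

Suppose that the population propensity score is logistic:
$$Q(D=1\mid X=x)=\pi(x,\alpha_0),\qquad \pi(x,\alpha)=\frac{\exp(\alpha^\top x)}{1+\exp(\alpha^\top x)}.\tag{2}$$

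The simplest of our weights is
$$\frac{\delta}{Y}+(1-\delta)\frac{V}{Y^2}.\tag{3}$$
We show below that its conditional mean given $(T,C,Z)$ is exactly $1/T$. To control its variance we embed it in a family. For $k\ge1$ and $0\le\varepsilon\le1$, put $m(y)=y^k\wedge y$, let $m'$ be its right derivative, and define
$$W_{k,\varepsilon}=\begin{cases}0,& m(Y)\le V,\\[2pt] \{\delta+(1-\delta)m'(Y)\}/\varepsilon,& V<m(Y)\le\varepsilon,\\[2pt] \delta/m(Y)+(1-\delta)Vm'(Y)/m(Y)^2,& m(Y)>V\vee\varepsilon.\end{cases}$$
Then $0\le W_{k,\varepsilon}\le k/\{m(Y)\vee\varepsilon\}$. The weight (3) is $W_{1,0}$, and $W_{1,\varepsilon}$ replaces it by $1/\varepsilon$ when $Y\le\varepsilon$.

To compute the conditional mean, let
$$J(y,v)=\frac{\{m(y)-v\}_+}{m(y)\vee\varepsilon}.$$
This function is locally Lipschitz for $y>0$, and $J(y,y)=0$. Apart from null sets, $W_{k,\varepsilon}$ equals $-\partial_vJ(Y,V)$ if $\delta=1$ and $\partial_yJ(Y,V)$ if $\delta=0$.

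Fix $T=t$ and $C=c$, and put $s=t\wedge c$. As $A$ decreases from $t$ to $0$, the point $(Y,V)$ moves at unit speed. It goes first from $(t,0)$ to $(t,s)$ with $\delta=1$, and then from $(t,s)$ to $(s,s)$ with $\delta=0$. Hence, by (1),
$$\begin{aligned}t\,E(W_{k,\varepsilon}\mid T=t,C=c,Z)&=-\int_0^s\partial_vJ(t,v)\,dv+\int_s^t\partial_yJ(y,s)\,dy\\&=J(t,0)-J(s,s)=\frac{m(t)}{m(t)\vee\varepsilon}.\end{aligned}\tag{4}$$
The censoring time has disappeared. In particular, $E\{W_{k,0}\,\phi(Z)\}=E_Q\phi(Z)/\mu$ for every bounded $\phi$.

For $W=W_{k,\varepsilon}$, we therefore define $\hat\alpha$ as the root of
$$U(\alpha)=\mathbb P_n\big[WX\{D-\pi(X,\alpha)\}\big]=0,\tag{5}$$
and set $\hat\alpha=0$ if there is no unique root. This is an ordinary weighted logistic regression.

Write $\pi_0=\pi(X,\alpha_0)$ and $\hat\pi=\pi(X,\hat\alpha)$, and let
$$\Lambda=\mu^{-1}E_Q\{\pi_0(1-\pi_0)XX^\top\},\quad \Sigma_n=E\{W^2(D-\pi_0)^2XX^\top\},\quad \eta_n=\Lambda^{-1}\Sigma_n\Lambda^{-1}.$$
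The usual sandwich estimator is $\hat\eta=\hat\Lambda^{-1}\hat\Sigma\hat\Lambda^{-1}$, where
$$\hat\Lambda=\mathbb P_n\{W\hat\pi(1-\hat\pi)XX^\top\},\qquad \hat\Sigma=\mathbb P_n\{W^2(D-\hat\pi)^2XX^\top\}.$$
The only regularity condition in the first theorem is C.1 of the Appendix, which asks for bounded, nondegenerate covariates with an intercept.

**Theorem 1.** *Assume A1, A2, A3′, (2) and C.1. Fix $k\ge1$, and let $\hat\alpha$ solve (5) with $\varepsilon=n^{-1/2}$.*

*(i) $\hat\alpha\to\alpha_0$ in probability.*

*(ii) Suppose that $F(t)=o(t^k)$ as $t\downarrow0$, or that $k=1$ and $F(t)=O(t)$. Then*
$$\eta_n^{-1/2}\sqrt n(\hat\alpha-\alpha_0)\xrightarrow{d}\mathcal N(0,I_p),\qquad \eta_n^{-1/2}\hat\eta\,\eta_n^{-1/2}\xrightarrow{p}I_p .$$

*(iii) If $E_Q(T^{-k}+C^{-1/k})<\infty$, then $\eta_n$ converges to a finite positive definite matrix $\eta$, obtained by putting $W=W_{k,0}$ in its definition, and*
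$$\sqrt n(\hat\alpha-\alpha_0)\xrightarrow{d}\mathcal N(0,\eta),\qquad\hat\eta\xrightarrow{p}\eta .$$

**Proof.** See the Appendix.

By (ii), Wald intervals and ellipsoids based on $\hat\eta$ have correct asymptotic coverage whether or not the rate is root-$n$.

In a model with an intercept, the finite-variance condition C.4 of EAS forces $E(1/T^{pop})<\infty$, and hence $F(t)=o(t)$. Part (ii) with $k=1$ therefore weakens A3 and that moment condition. It drops A4 and their support and integrability conditions on censoring altogether.

Part (iii) restricts the lower tail of $C$, which EAS do not need to do. The next theorem shows that such a restriction cannot be avoided once A4 is removed.

For $a,b>0$ and $K\ge1$, let $\mathcal Q(a,b)$ consist of the laws $Q$ that satisfy (2), the uniform version C.2 of C.1 given in the Appendix, and
$$Q(T\le t)\le Kt^a,\qquad Q(C\le t)\le Kt^b\qquad(0<t\le1).\tag{6}$$
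Let $\mathcal Q_3(a,b)$ be the subclass on which A3 holds. Define
$$k_*=1\vee\frac{1+a}{1+b},\qquad \gamma=\frac a{k_*},\qquad r(n)=\begin{cases}n^{-1/2},&\gamma>1,\\ (n^{-1}\log n)^{1/2},&\gamma=1,\\ n^{-\gamma/(1+\gamma)},&\gamma<1.\end{cases}$$
Note that $\gamma>1$ if and only if $a>1$ and $ab>1$.

**Theorem 2.** *(i) Let $\hat\alpha$ solve (5) with $k=k_*$ and $\varepsilon=n^{-1/(1+\gamma)}$. Then $\hat\alpha-\alpha_0=O_p\{r(n)\}$ uniformly over $\mathcal Q(a,b)$.*

*(ii) Let $p\ge2$, and let $K$ exceed a constant depending only on $(a,b,p)$. For every $M>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{Q\in\mathcal Q_3(a,b)}P_Q^n\{\|\tilde\alpha-\alpha_0(Q)\|\ge Mr(n)\}>0,$$
*where the infimum is over all estimators. Moreover, $\mathcal Q_3(a,b)$ contains a fixed law $Q_0$ satisfying A4 such that the supremum tends to one for any estimator whose error under $Q_0$ is $o_p\{r(n)\}$.*

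**Proof.** See the Appendix.

Thus $r(n)$ is the minimax rate over both classes. When $a>1\ge ab$ and A3 and A4 happen to hold, an estimator that relies on them, such as that of EAS, can converge faster than ours. The last assertion of the theorem shows that such a gain at $Q_0$ is incompatible with rate optimality when A4 is in doubt.

The exponents $a$ and $b$ need not be known. By (4), every weight in the family has mean at most $1/\mu$, and the shortfall controls the bias of (5). This suggests choosing the weight with the largest lower confidence bound for its mean. Put $N=\lceil\log_2n\rceil$, $x_n=3\log N$ and
$$\mathrm{pen}(W_{k,\varepsilon})=2\left(\frac{x_n\mathbb P_nW_{k,\varepsilon}^2}{n}\right)^{1/2}+\frac{10\,kx_n}{n\varepsilon}.$$
Let $\hat W$ maximize $\mathbb P_nW-2\,\mathrm{pen}(W)$ over the grid $k=j/i$, $\varepsilon=2^{-j}$, where $1\le i\le j\le N$ are integers.

**Theorem 3.** *Let $\hat\alpha$ solve (5) with $W=\hat W$. For all $a,b>0$ and $K\ge1$,*
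$$\hat\alpha-\alpha_0=O_p\{r(n/\log\log n)\}$$
*uniformly over $\mathcal Q(a,b)$.*

**Proof.** See the Appendix.

Optimality here concerns rates. We do not claim that $\eta$ is the semiparametric efficiency bound, or that the iterated logarithm is necessary.

## 4. Numerical comparisons

In this section we compare the proposed estimator with that of EAS by exact calculation. Take $k=1$. Formula (8) of the Appendix gives
$$T\,E(W_{1,0}^2\mid T,C,Z)=\frac{\kappa\{(C/T)\wedge1\}}{T\wedge C},\qquad \kappa(x)=\frac13+x^2-\frac{x^3}3 .\tag{7}$$
The function $\kappa$ increases from $1/3$ to $1$ on $[0,1]$.

Suppose first that everyone is followed for the same length of time $c$ and that $E(1/T^{pop})<\infty$. The EAS weight is then $\delta/(Y\wedge c)$ with probability tending to one. It gives the same $\Lambda$, and its counterpart of (7) is $1/(T\wedge c)$. For every such lifetime distribution it follows that
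$$\tfrac13\,\eta_{\rm EAS}\preceq\eta\preceq\eta_{\rm EAS}.$$
In this design the added robustness never increases the asymptotic variance.

Table 1 treats an intercept-only model with $\alpha_0=0$. The population lifetime is uniform on $(2,3)$ under treatment and on $(4,6)$ under control, and $C=c_D$. The EAS estimator reduces to the log odds of treatment among uncensored subjects. Its limit is $\log(c_1/c_0)$, and its asymptotic variance is $7.5(1/c_0+1/c_1)$. Our asymptotic variance is $15$ times the $Q$-mean of (7).

*Table 1. Asymptotic bias, and asymptotic variance on the root-$n$ scale.*

| $(c_1,c_0)$ | Censored | EAS bias | EAS variance | Proposed bias | Proposed variance |
|---|---|---|---|---|---|
| (2, 2) | 47% | 0 | 7.50 | 0 | 4.84 |
| (1, 1) | 73% | 0 | 15.00 | 0 | 6.37 |
| (1, 2) | 60% | −0.69 | 11.25 | 0 | 5.36 |

Next suppose that the conditional density of $C$ given $(T,Z)$ is uniformly bounded. For Weibull lifetimes with shape $a>1$ and bounded rates, Theorem 1(iii) gives root-$n$ normality for any $k\in(1,a)$.

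For exponential lifetimes with bounded rates, $E(1/T^{pop})=\infty$, so the theorem of EAS does not apply. Theorem 1(ii) with $k=1$ still gives valid intervals. Here $a=b=1$, and the estimator coincides with the minimax estimator of Theorem 2.

## Appendix

The regularity conditions are as follows.

- **C.1.** $X$ is bounded, its first component is $1$, and $E_Q(XX^\top)$ is nonsingular.
- **C.2.** The first component of $X$ is $1$, $\|X\|\le K$, $\|\alpha_0\|\le K$, $K^{-1}\le\mu\le K$, and $E_Q(XX^\top)\succeq K^{-1}I_p$.

A fixed law satisfying C.1 satisfies C.2 for some $K$. We write $\lesssim$ for inequality up to a constant depending only on $(a,b,p,K)$.

### Two lemmas

Let $e_\varepsilon(t,c)=t\,E(W_{k,\varepsilon}^2\mid T=t,C=c,Z)$.

**Lemma 1.** *For $0\le\varepsilon\le1$,*
$$e_\varepsilon(t,c)\le\{m(t)\vee\varepsilon\}^{-1}+2k(c\vee\varepsilon)^{-1/k},\qquad e_\varepsilon(t,c)\le4e_0(t,c).$$
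*Given $(T,C)=(t,c)$, if $\varepsilon<c\wedge m(t)$ then $W_{k,\varepsilon}=W_{k,0}\le k/\{c\wedge m(t)\}$.*

*Proof.* Integrate along the path used in (4), substituting $u=m(y)$ on its second leg. This gives
$$e_\varepsilon(t,c)=\frac{c\wedge m(t)}{\{m(t)\vee\varepsilon\}^2}+\int_{c\wedge m(t)}^{m(t)}\rho(u)\left\{\frac{1(u\le\varepsilon)}{\varepsilon^2}+1(u>\varepsilon)\frac{c^2}{u^4}\right\}du.\tag{8}$$
Here $\rho(u)=ku^{1-1/k}$ for $u<1$ and $\rho(u)=1$ for $u\ge1$, and the term involving $\varepsilon^{-2}$ is absent when $\varepsilon=0$. In all cases $\rho(u)\le ku^{1-1/k}$.

The range $u\le\varepsilon$ contributes only if $c<\varepsilon$, and then at most $k\varepsilon^{-1/k}$. The range $u>\varepsilon$ contributes only if $c<\infty$, and then at most
$$kc^2\int_{c\vee\varepsilon}^\infty u^{-3-1/k}\,du\le k(c\vee\varepsilon)^{-1/k}.$$
This proves the first bound.

For the second bound, note that the first term of (8) is largest at $\varepsilon=0$, and that the integrands for $\varepsilon$ and for $0$ agree on $u>\varepsilon$. Put $s=\varepsilon\wedge m(t)\le1$. It remains to show, when $s>c$, that
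$$s^{-2}\int_c^s\rho(u)\,du\le4\int_c^s\rho(u)c^2u^{-4}\,du .$$
If $s\le2c$, this follows from $c^2u^{-4}\ge1/(4s^2)$. If $s>2c$, the left side is at most $kc^{-1/k}$, while the integral on the right is at least
$$kc^{1-1/k}\int_c^{2c}c^2u^{-4}\,du=\tfrac7{24}kc^{-1/k}.$$

Finally, a nonzero weight has either $Y=t$ or $m(Y)>V=c$. In both cases $m(Y)\ge c\wedge m(t)$, which gives the last assertion. ∎

Put $\beta(W)=1/\mu-EW$. By (4), for $W=W_{k,\varepsilon}$ and bounded $\phi$,
$$\big|E\{W\phi(Z)\}-\mu^{-1}E_Q\phi(Z)\big|\le\|\phi\|_\infty\,\beta(W),\qquad0\le\beta(W)\le F(\varepsilon^{1/k})/\mu .\tag{9}$$
Let $\Phi$ consist of the entries of $X(D-\pi_0)$ and of $XX^\top$. Under C.2 these are bounded by $K^2$. Define
$$\Delta(W)=\max_{\phi\in\Phi}\big|\mathbb P_n(W\phi)-\mu^{-1}E_Q\phi\big| .$$

**Lemma 2.** *Under (2) and C.2 there are constants $\Delta_0,K_1>0$, depending only on $(K,p)$, with the following property. For any nonnegative weights with $\Delta(W)\le\Delta_0$, equation (5) has a unique root, and $\|\hat\alpha-\alpha_0\|\le K_1\Delta(W)$.*

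*Proof.* The function $U$ is the gradient of
$$\mathcal L(\alpha)=\mathbb P_n\big[W\{D\alpha^\top X-\log(1+e^{\alpha^\top X})\}\big].$$
If $\Delta=\Delta(W)$ is small, then $\mathbb P_n(WXX^\top)\succeq(2K^2)^{-1}I_p$. So $\mathcal L$ is strictly concave, and $-\nabla^2\mathcal L\succeq\lambda I_p$ on the unit ball around $\alpha_0$, for some $\lambda=\lambda(K)>0$.

By (2), $\|U(\alpha_0)\|\le\sqrt p\,\Delta$. Hence, for $s=\|\alpha-\alpha_0\|\le1$,
$$\mathcal L(\alpha)-\mathcal L(\alpha_0)\le\sqrt p\,\Delta s-\lambda s^2/2 .$$
This is negative for $s>2\sqrt p\,\Delta/\lambda$. When that radius is less than one, $\mathcal L$ has its unique maximizer within it. ∎

### Proof of Theorem 1

Write $\varepsilon=n^{-1/2}$, $W=W_{k,\varepsilon}$, $s_n^2=EW^2$ and $\xi_n=WX(D-\pi_0)$.

*Step 1: consistency.* By Lemma 1, $\varepsilon e_\varepsilon(T,C)$ is at most $1+2k$ and tends to zero pointwise. Since $s_n^2=E_Qe_\varepsilon/\mu$, dominated convergence gives $s_n^2=o(n^{1/2})$. By (9) and Chebyshev's inequality, $\Delta(W)=O_p(\nu_n)$, where
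$$\nu_n=\beta(W)+s_nn^{-1/2}\to0 .$$
Lemma 2 yields $\hat\alpha-\alpha_0=O_p(\nu_n)$, which proves (i).

From now on assume the hypothesis of (ii). Then $\beta(W)=O(n^{-1/2})$, so that
$$\sqrt n\,\nu_n^2\to0,\qquad s_n\nu_n\to0.\tag{10}$$

*Step 2: nondegeneracy.* Since $X$ is bounded, $|D-\pi_0|\ge d_0$ for some $d_0>0$. For a unit vector $u$, Jensen's inequality gives
$$(u^\top\Sigma_nu)^{1/2}\ge d_0E(W|u^\top X|)\ge d_0K^{-1}E\{W(u^\top X)^2\}.$$
By (9) and C.1, the eigenvalues of $\Sigma_n$ and of $\eta_n$ are therefore bounded away from zero for large $n$.

*Step 3: the Lindeberg condition and the bias.* Fix a unit vector $v$ and put $\zeta_n=v^\top\Sigma_n^{-1/2}\xi_n$, so that $E\zeta_n^2=1$. We claim that for every $\tau>0$,
$$E\{\zeta_n^21(|\zeta_n|>\tau\sqrt n)\}\to0,\qquad\sqrt n\,E\zeta_n\to0.\tag{11}$$

Write $\zeta_n=u_n^\top\xi_n/\sigma_n$, where $u_n$ is a unit vector and
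$$\sigma_n^2=u_n^\top\Sigma_nu_n=\mu^{-1}E_Q\{e_\varepsilon(T,C)(u_n^\top X)^2(D-\pi_0)^2\}.$$
It suffices to prove (11) along subsequences on which $u_n\to u$ and $\sigma_n\to\sigma\in(0,\infty]$. By (2) and (4),
$$\sqrt n\,|E\zeta_n|\le\frac{E_Q\{|u_n^\top X|\,1(T<\varepsilon^{1/k})\}}{\mu\,\sigma_n\,\varepsilon}.\tag{12}$$

Suppose that $\sigma=\infty$. Since $W\le k\sqrt n$, we have $|\zeta_n|\le kK\sqrt n/\sigma_n$, so the event in (11) is eventually empty. The right side of (12) is $O(1/\sigma_n)$. Both claims follow.

Suppose that $\sigma<\infty$. Since $e_\varepsilon\to e_0$ pointwise, Fatou's lemma gives
$$E_Q\{e_0(T,C)(u^\top X)^2\}<\infty.\tag{13}$$
The event $|\zeta_n|>\tau\sqrt n$ implies both $|u_n^\top X|>\tau\sigma_n/k$ and $W>\tau\sigma_n\sqrt n/K$. For large $n$, the first inequality implies $|u_n^\top X|\le2|u^\top X|$. The first expectation in (11) is therefore at most
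$$\frac4{\mu\sigma_n^2}E_Q\Big[(u^\top X)^2\,T\,E\{W^21(W>\tau\sigma_n\sqrt n/K)\mid T,C,Z\}\Big].$$
By Lemma 1, the integrand is eventually zero at each point and is dominated by $4e_0(u^\top X)^2$. The expression tends to zero by (13).

If $F(t)=o(t^k)$, the right side of (12) tends to zero directly. Otherwise $k=1$ and $F(t)=O(t)$. Jensen's inequality and (4) give $e_0\ge1/T$, so (13) implies $E_Q\{(u^\top X)^21(T<\varepsilon)\}=o(\varepsilon)$. The numerator in (12) is then at most
$$\big[E_Q\{(u^\top X)^21(T<\varepsilon)\}F(\varepsilon)\big]^{1/2}+K\|u_n-u\|F(\varepsilon)=o(\varepsilon).$$
This proves (11).

Lindeberg's theorem now gives $\sqrt n\,\mathbb P_n\zeta_n\to\mathcal N(0,1)$ in distribution. Also $\mathbb P_n\zeta_n^2\to1$ in probability. Indeed, the average of $\zeta_n^21(|\zeta_n|\le\tau\sqrt n)$ has variance at most $\tau^2$, and the nonnegative remainder has mean tending to zero. Since $v$ was arbitrary,
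$$\Sigma_n^{-1/2}\sqrt n\,\mathbb P_n\xi_n\xrightarrow{d}\mathcal N(0,I_p),\qquad\Sigma_n^{-1/2}\mathbb P_n(\xi_n\xi_n^\top)\Sigma_n^{-1/2}\xrightarrow{p}I_p.\tag{14}$$

*Step 4: linearization.* Put $\Lambda_n(\alpha)=-\partial U(\alpha)/\partial\alpha^\top$. By (9) and Chebyshev's inequality, $\Lambda_n(\alpha_0)=\Lambda+O_p(\nu_n)$. The Lipschitz constant of $\Lambda_n$ is at most $K^3\mathbb P_nW=O_p(1)$. So $\Lambda_n=\Lambda+O_p(\nu_n)$ uniformly on the segment from $\alpha_0$ to $\hat\alpha$. Integrating along this segment and using (10),
$$\sqrt n(\hat\alpha-\alpha_0)=\Lambda^{-1}\sqrt n\,\mathbb P_n\xi_n+o_p(1).$$
The matrices $\eta_n^{-1/2}\Lambda^{-1}\Sigma_n^{1/2}$ are nonrandom and orthogonal, and $\eta_n^{-1/2}$ is bounded by Step 2. The first assertion of (ii) follows from (14).

*Step 5: the variance estimator.* The ratio $(D-\hat\pi)^2/(D-\pi_0)^2$ tends to one in probability, uniformly over subjects. Together with (14), this gives
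$$v^\top\hat\eta v=\{1+o_p(1)\}\|\Sigma_n^{1/2}\hat\Lambda^{-1}v\|^2$$
uniformly over unit vectors $v$. By (10),
$$\|\Sigma_n^{1/2}(\hat\Lambda^{-1}-\Lambda^{-1})\|=O_p(s_n\nu_n)=o_p(1).$$
Since $\|\Sigma_n^{1/2}\Lambda^{-1}v\|^2=v^\top\eta_nv$ is bounded away from zero, $v^\top\hat\eta v/v^\top\eta_nv\to1$ in probability uniformly in $v$. This is the second assertion of (ii).

Finally, the moment condition in (iii) implies $F(t)=o(t^k)$, and by Lemma 1 it implies $E_Qe_0<\infty$. Dominated convergence, with the bound $e_\varepsilon\le4e_0$, gives $\eta_n\to\eta$. The limit is positive definite by Step 2, and (iii) follows from (ii). ∎

### Proof of Theorem 2

*Upper bound.* Take $k=k_*$. For $u\le1$, (6) gives $Q\{m(T)\le u\}=F(u^{1/k})\le Ku^\gamma$. By Fubini's theorem,
$$E_Q\{m(T)\vee\varepsilon\}^{-1}\le1+K\int_\varepsilon^1u^{\gamma-2}du,\qquad E_Q(C\vee\varepsilon)^{-1/k}\le1+K\int_\varepsilon^1u^{b-1/k-1}du .$$
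The definition of $k_*$ ensures that $b-1/k\ge\gamma-1$. Lemma 1 and (9) therefore give
$$\beta(W)\lesssim\varepsilon^\gamma,\qquad EW^2\lesssim1+\int_\varepsilon^1u^{\gamma-2}\,du .\tag{15}$$
If $\varepsilon$ is within a factor of two of $n^{-1/(1+\gamma)}$, it follows in each of the three regimes that
$$\beta(W)+(EW^2/n)^{1/2}+(n\varepsilon)^{-1}\lesssim r(n).\tag{16}$$
Hence $E\Delta(W)\lesssim r(n)$. Markov's inequality and Lemma 2 prove (i).

*Lower bound, Step 1: the base law.* In this part the constants in $\lesssim$ do not depend on $K$. Let $F_0(t)=t^a$ on $[0,1]$. Let $G_0(c)=c^b$ on $[0,1]$ if $b\le a$, and let $G_0$ be the unit mass at $1$ if $b>a$.

Under $Q_0$, let $T,C,D,X_2,\dots,X_p$ be independent, with $T\sim F_0$, $C\sim G_0$, $D\sim\mathrm{Bernoulli}(1/2)$, and $X_2,\dots,X_p$ uniform on $(-1,1)$. Then $\alpha_0(Q_0)=0$, A3 and A4 hold, and $Q_0\in\mathcal Q_3(a,b)$ for large $K$. Denote its mean lifetime by $\mu_0$.

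*Step 2: perturbations with disjoint observed supports.* For $j\ge1$, put $\varepsilon_j=2^{-j}$ and $h_j=\varepsilon_j^{1/k_*}$, so that $h_j^a=\varepsilon_j^\gamma$. Let $F_j$ be $F_0$ conditioned on $(h_{j+1},h_j]$. Let $G_j$ be $G_0$ conditioned on $(\varepsilon_{j+1},\varepsilon_j]$ if $b\le a$, and let $G_j=G_0$ otherwise.

By (1), if $(T,C)$ has law $F_j\otimes G_j$ under $Q$, then the law of $(\delta,Y,V)$ is proportional to the following measure on $\{0<v<y\}$, for each $j\ge0$:
$$L_j(1,dy,dv)=F_j(dy)\,G_j([v,\infty])\,dv,\qquad L_j(0,dy,dv)=\{1-F_j(y)\}\,dy\,G_j(dv).$$
Its total mass is the mean of $F_j$. Let $\ell_j=dL_j/dL_0$ for $j\ge1$.

Suppose that $b\le a$. The two conditioning intervals have probabilities $(1-2^{-\gamma})\varepsilon_j^\gamma$ and $(1-2^{-b})\varepsilon_j^b$. Also $1-F_0(h_j)\ge1-2^{-\gamma}$ and $1-G_0(\varepsilon_j)\ge1-2^{-b}$. Consequently:

- On $\{\delta=1\}$, $\ell_j$ vanishes unless $y\in(h_{j+1},h_j]$ and $v\le\varepsilon_j$. There $\ell_j\lesssim\varepsilon_j^{-\gamma}$, and $L_j(\delta=1)\le\varepsilon_j$.
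- On $\{\delta=0\}$, $\ell_j$ vanishes unless $v\in(\varepsilon_{j+1},\varepsilon_j]$ and $y\le h_j$. There $\ell_j\lesssim\varepsilon_j^{-b}$, and $L_j(\delta=0)\le h_j$.

So the $\ell_j$ have disjoint supports. Since $1/k_*-b=1-\gamma$,
$$\int\ell_j^2\,dL_0=\int\ell_j\,dL_j\lesssim\varepsilon_j^{1-\gamma}.\tag{17}$$
If $b>a$, then $h_j=\varepsilon_j$ and there is no censoring. Only the first item occurs, and the same conclusions hold.

*Step 3: the alternative.* Put $\theta=2Mr(n)$. We split it as $\theta=\sum_{j\ge1}\theta_j$, with all unspecified $\theta_j$ equal to zero.

- If $\gamma>1$, take $\theta_1=\theta$.
- If $\gamma=1$, take $\theta_j=\theta/j_n$ for $j\le j_n=\lfloor\frac12\log_2n\rfloor$.
- If $\gamma<1$, take $\theta_j=\theta$ for the index $j$ with $\theta\le\varepsilon_j^\gamma<2^\gamma\theta$.

In each case, for large $n$,
$$\theta\le1,\qquad\theta_j\le\varepsilon_j^\gamma,\qquad\sum_j\theta_j^2\varepsilon_j^{1-\gamma}=O(1/n).\tag{18}$$

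Let $\Pi_j$ be the law under which $D=1$, $X$ is distributed as under $Q_0$, and $(T,C)\sim F_j\otimes G_j$ independently of $X$. Set
$$Q_1=\Big(Q_0+\sum_j\theta_j\Pi_j\Big)\Big/(1+\theta).$$
This law satisfies (2) with parameter $\alpha_1=(\log(1+2\theta),0,\dots,0)^\top$, and $\|\alpha_1\|\ge\theta=2Mr(n)$. By (18),
$$Q_1(T\le t)\le t^a+\sum_{j:\,h_{j+1}<t}h_j^a\lesssim t^a .$$
Likewise $Q_1(C\le t)\lesssim t^b$. For $b\le a$ this uses $\gamma\ge b$, and for $b>a$ it is immediate.

Let $P_0$ and $P_1$ be the laws of an observation under $Q_0$ and $Q_1$. Then
$$\frac{dP_1}{dP_0}=\frac{1+g}{1+E_{P_0}g},\qquad g=2D\sum_j\theta_j\ell_j\ge0 .$$
Disjointness of the supports, (17) and (18) give
$$E_{P_0}(dP_1/dP_0)^2\le1+E_{P_0}g^2\le1+K_M/n,$$
where $K_M$ does not depend on $n$. By the Cauchy–Schwarz inequality, every event $B$ satisfies
$$P_1^n(B)\ge1-\{e^{K_M}P_0^n(B^c)\}^{1/2}.\tag{19}$$

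*Step 4: enforcing A3.* Under $Q_1$, given $D=1$ and $X$, the pair $(T,C)$ follows the finite mixture $\sum_{j\ge0}q_jF_j\otimes G_j$. Here $q_0=1/(1+2\theta)$ and $q_j=2\theta_j/(1+2\theta)$ for $j\ge1$.

Keep $n$ fixed. Divide $(-1,1)$ into $H$ equal cells, and draw independent labels $\omega_1,\dots,\omega_H$ with probabilities $(q_j)$. Let $Q^\omega$ give $Z$ the same law as $Q_1$. Given $Z$, let $(T,C)$ have law $F_0\otimes G_0$ if $D=0$, and law $F_{\omega_i}\otimes G_{\omega_i}$ if $D=1$ and $X_2$ lies in cell $i$.

Every $Q^\omega$ satisfies A3 and has parameter $\alpha_1$. Its mean lifetime $\mu^\omega$ lies in $[\mu_0/4,1]$. Write $P^\omega$ for the corresponding law of an observation, and $\mu_1$ for the mean lifetime under $Q_1$.

Fix $\tau\in(0,1)$, and let $\Omega$ be the set of $\omega$ in which each label $j$ has relative frequency at most $(1+\tau)q_j$. Then $\mathrm{pr}(\Omega)\to1$ as $H\to\infty$. On $\Omega$, the $(T,C)$-marginal of $Q^\omega$ is at most $1+\tau$ times that of $Q_1$. Hence $\mu^\omega\le(1+\tau)\mu_1$, and $Q^\omega\in\mathcal Q_3(a,b)$ once $K$ exceeds a constant depending only on $(a,b,p)$.

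Let $S$ be the event that the $n$ observed values of $X_2$ lie in distinct cells. The measure $\mu^\omega P^\omega$ is linear in $Q^\omega$, and on cell $i$ it depends only on $\omega_i$. Since the labels are independent, the average over $\omega$ of $(\mu^\omega P^\omega)^n$ coincides on $S$ with $(\mu_1P_1)^n$. Therefore
$$\mu_1^nP_1^n(B\cap S)\le\{(1+\tau)\mu_1\}^n\sup_{\omega\in\Omega}(P^\omega)^n(B)+\mathrm{pr}(\Omega^c).$$
Let $H\to\infty$, so that $P_1^n(S)\to1$, and then let $\tau\to0$. We obtain
$$\sup\{P_Q^n(B):Q\in\mathcal Q_3(a,b),\ \alpha_0(Q)=\alpha_1\}\ge P_1^n(B).\tag{20}$$

*Step 5: conclusion.* For an estimator $\tilde\alpha$, take $B=\{\|\tilde\alpha\|<Mr(n)\}$ and $p_n=P_0^n(B^c)$. On $B$ we have $\|\tilde\alpha-\alpha_1\|>Mr(n)$. By (19) and (20), the supremum in the theorem is at least
$$\max\{p_n,\ 1-(e^{K_M}p_n)^{1/2}\}\ge e^{-K_M}/4 .$$
If the error under $Q_0$ is $o_p\{r(n)\}$, then $p_n\to0$ and the maximum tends to one. ∎

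### Proof of Theorem 3

We use Theorem 4 of Maurer & Pontil (2009), applied to both tails. Suppose that $n\ge2$ independent and identically distributed variables take values in an interval of length $L$ and have unbiased sample variance $\hat v$. Then, for any $x>0$, with probability at least $1-4e^{-x}$ their average differs from its expectation by at most
$$(2x\hat v/n)^{1/2}+\frac{7Lx}{3(n-1)}.$$

For $W\phi$ with $|\phi|\le1$, we have $L\le2k/\varepsilon$ and $\hat v\le2\mathbb P_nW^2$. With $x=x_n$, the bound is at most $\mathrm{pen}(W)$. Apply it to each of the at most $N^2$ weights on the grid, with $\phi=1$ and with each element of $\Phi$ divided by $K^2$. Outside an event of probability at most $4(1+p+p^2)/N$, every grid weight then satisfies
$$|\mathbb P_nW-EW|\le\mathrm{pen}(W),\qquad\Delta(W)\le K^2\{\beta(W)+\mathrm{pen}(W)\},$$
where the second inequality uses (9). When these inequalities hold, the definition of $\hat W$ gives, for every grid weight $W$,
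$$\begin{aligned}\beta(\hat W)+\mathrm{pen}(\hat W)&\le\mu^{-1}-\mathbb P_n\hat W+2\,\mathrm{pen}(\hat W)\\&\le\mu^{-1}-\mathbb P_nW+2\,\mathrm{pen}(W)\le\beta(W)+3\,\mathrm{pen}(W).\end{aligned}\tag{21}$$
Here $\beta(\hat W)$ means the nonrandom function $\beta$ evaluated at the selected grid point.

It remains to exhibit one good grid weight. Put
$$n'=n/x_n,\qquad j=\left\lceil\frac{\log_2n'}{1+\gamma}\right\rceil,\qquad i=\lceil j/k_*\rceil .$$
For large $n$ we have $1\le i\le j\le N$. Let $k=j/i$ and $\varepsilon=2^{-j}$. Then $1/k_*\le1/k\le1/k_*+1/j$, so for $u\in[\varepsilon,1]$,
$$F(u^{1/k})\le Ku^\gamma,\qquad u^{-1/k}\le2u^{-1/k_*}.$$
Since $k\le k_*$, the bounds (15) hold for $W=W_{k,\varepsilon}$. Applying (16) with $n'$ in place of $n$, together with Jensen's inequality, gives
$$\beta(W)+3E\,\mathrm{pen}(W)\lesssim r(n').$$
By (21) and Markov's inequality, $\Delta(\hat W)=O_p\{r(n')\}$ uniformly over $\mathcal Q(a,b)$. Since $x_n$ is of order $\log\log n$, Lemma 2 completes the proof. ∎
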